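# *The Price of the Gain Term*: Optimal Widths for Multi-Prize Tickets and for the Search Space of biprop

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffenderfer & Kailkhura (2021) proved that a real-valued layer can be approximated to error $\varepsilon$ by pruning two random binary layers of width proportional to $1/\varepsilon$. Their proof chooses the gain that rescales the binary weights. Their algorithm, **biprop**, must instead use the mean magnitude of the surviving weights. We determine the optimal width in both settings, up to absolute constants.

Consider $n\times n$ targets of spectral norm at most one, two bias-free ReLU-separated layers with Kaiming Normal initialization, nonnegative inputs, constant success probability, and $\varepsilon\le c/(\sqrt n\log^2 n)$.

*The required width is $\Theta(\sqrt n/\varepsilon)$ if the gain is free, $\Theta(\varepsilon^{-2})$ if it is frozen at the initialization scale, and $\Theta(\min\{n^{4/11}\varepsilon^{-14/11},\ n^{1/2}\varepsilon^{-5/4}\})$ in the search space of biprop.*

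The first two results also hold for signed inputs, as does the third when $\varepsilon\le n^{-6}$. Thus no way of updating biprop's pruning scores attains width $O(1/\varepsilon)$ for every target layer. Our upper bounds extend to depth $\ell$. With free gains, they lower the leading term of the original theorem for dense targets from $\ell n^3/\varepsilon$ to $\ell\sqrt n/\varepsilon$.

## 1 Introduction

Pruning and binarization both reduce the cost of a neural network. Diffenderfer & Kailkhura (2021), hereafter DK, showed that together they can also replace weight training: a random network contains accurate binary subnetworks, called *multi-prize tickets*. Apart from its signs and masks, such a ticket has one real number per layer, the *gain*.

DK support this claim with a theorem and an algorithm. The theorem treats targets of depth $\ell$ and width $n$ with $s$ nonzero weights per neuron. It uses depth $2\ell$ and a width with leading term $\ell(ns)^{3/2}/\varepsilon$. This is the often-quoted $\ell n^{3/2}/\varepsilon$ for bounded $s$, and $\ell n^3/\varepsilon$ for dense targets. Later work obtained much smaller widths by adding layers (Sreenivasan et al., 2022) or bits per weight (Kumar & Natale, 2025; 2026). To our knowledge, the optimal width for the original design, with one bit and two layers per target layer, has not been determined. Appendix C reviews this literature.

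The algorithm raises a second question. In biprop, all layers are pruned by the same percentage, and the gain of a layer is the average magnitude of its surviving initial weights. A small gain is available only to masks that keep mostly small weights, and small weights are scarce. The existence theorems above do not model this constraint, so they do not say how accurate an output of biprop can be.

We answer both questions.

> **The gain determines the rate.** *For a target layer of fixed size $n\ge2$, the worst-case error of the best two-layer ticket of width $k$ has order $k^{-1}$ with a free gain, $k^{-4/5}$ with the gain of biprop, and $k^{-1/2}$ with a gain frozen at the Kaiming scale.*

**Contributions.** First, we prove lower bounds that hold for all admissible masks at once. The main tool is an inequality that charges a ticket's correlation with a sign matrix to the total magnitude of the weights it keeps. Second, we give matching constructions. These rest on an exact representation result: a random binary network of width $O(R+n\log n)$ contains every $n\times n$ integer matrix whose rows have norm at most $R$. Third, we obtain an existence theorem for deep tickets that obey biprop's gain formula and have one common pruning percentage.

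**Results.** Our bounds are sharp in the dimension as well as the width, once $k\ge Cn\log^2n$. On nonnegative inputs, biprop has two regimes. Its optimal error has order $n^{2/7}k^{-11/14}$ up to $k=n^8$, and order $n^{2/5}k^{-4/5}$ afterwards. The lower bounds concern one target layer. The upper bounds assert that good masks exist, and do not assert that gradient descent on the scores finds them.

## 2 Gain Terms: Model and Theory

### 2.1 Three Rules for the Gain

Throughout, $n\ge2$, $\delta\in(0,1)$, $L=\log(2n/\delta)$, and $\sigma$ is the entrywise ReLU. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_1$ is the sum of absolute entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $G=(g_{jb})\in\mathbb R^{k\times n}$ and $H=(h_{ij})\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. Here $b$ indexes inputs, $j$ hidden neurons, and $i$ outputs. The Kaiming Normal weights (He et al., 2015) are $\sqrt{2/n}\,G$ and $\sqrt{2/k}\,H$.

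By homogeneity of $\sigma$, two positive layer gains act through their product $\gamma$. For $0/1$ masks $M_1,M_2$, a *ticket* is therefore a map
$$T(x)=\gamma\,U\sigma(Vx),\qquad V=M_1\odot\operatorname{sign}(G),\quad U=M_2\odot\operatorname{sign}(H).$$
Its *masses* are $A_1=\|M_1\odot G\|_1$ and $A_2=\|M_2\odot H\|_1$. We compare three rules.

- **Free.** The masks and $\gamma>0$ are arbitrary. Only the random signs matter, so this covers the model of DK's theorem.
- **Fixed.** The masks are arbitrary and $\gamma=2/\sqrt{nk}$. This is the Signed Kaiming Constant initialization used with edge-popup (Ramanujan et al., 2020).
- **Biprop.** Both layers keep the same number $N\ge1$ of their $nk$ weights, and
$$\gamma=\frac{2}{\sqrt{nk}}\cdot\frac{A_1A_2}{N^2}.\tag{1}$$
This is the search space of DK's Algorithm 1, over all scores and pruning percentages.

### 2.2 Determining the Optimal Error

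The question is the following: *How small an error can a random network of width $k$ guarantee under each rule?* Define
$$r_{\rm free}=\frac{\sqrt n}{k},\qquad r_{\rm fix}=\frac1{\sqrt k},\qquad r_{\rm bip}=\min\left\{\frac{n^{2/7}}{k^{11/14}},\ \frac{n^{2/5}}{k^{4/5}}\right\}.$$
The first term attains the minimum exactly when $k\le n^8$.

**Theorem 1** (Informal statement of Theorems 2 and 3). *Let $k\ge CnL^2$, and let $r$ be the rate of one of the rules. With probability at least $1-\delta$,*
$$c\,\delta\,r\ \le\ \sup_{\|W\|\le1}\ \inf_{T}\ \sup_{x\ge0,\ \|x\|\le1}\|T(x)-Wx\|\ \le\ C\,r,$$
*where $T$ ranges over the tickets allowed by that rule. The restriction $x\ge0$ can be dropped for the free and fixed rules, and for biprop when $k\ge n^8$.*

*Sketch of Proof.* On the standard basis, a ticket equals $\gamma$ times an integer matrix. Our hard target has one column with entries $2\varepsilon/\sqrt n$, which forces $\gamma\le3\varepsilon/\sqrt n$. Its other columns form a scaled sign matrix. To match them with so small a gain, the ticket must build large integers.

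Lemma 2 shows that building these integers requires a large value of $\max\{A_1,A_2\}$. On the other hand, $N$ weights from one layer have mass at least of order $N^2/(nk)$. In (1) the factor $N^2$ cancels, leaving a lower bound on $\gamma$ that does not depend on the pruning percentage. Comparing the two bounds on $\gamma$ gives Theorem 2 in Appendix A.

For the upper bounds, we round $W/\gamma$ to an integer matrix and represent it exactly. A convexity argument produces a fractional mask of small mass. We round this mask and remove the residual on successively halved sets of inputs. For biprop with $k\ge n^8$, neurons with a single incoming weight suffice. Finally, we retain additional weights that lie on no input–output path. They equalize the pruning percentages and steer (1) to the desired value. This gives Theorem 3 in Appendix B. ∎

## 3 Consequences for Width and Pruning Rate

### 3.1 How wide must the random network be?

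Let $k^*(n,\varepsilon)$ be the least $k$ for which the middle quantity in Theorem 1 is at most $\varepsilon$ with probability at least $3/4$.

**Corollary 1.** *For $\varepsilon\le c/(\sqrt n\log^2n)$, the order of $k^*(n,\varepsilon)$ is as follows.*

| Rule | Optimal width | Also proved for signed inputs |
|---|---|---|
| Free | $n^{1/2}\varepsilon^{-1}$ | yes |
| Biprop, $\varepsilon\le n^{-6}$ | $n^{1/2}\varepsilon^{-5/4}$ | yes |
| Biprop, $\varepsilon> n^{-6}$ | $n^{4/11}\varepsilon^{-14/11}$ | lower bound only |
| Fixed | $\varepsilon^{-2}$ | yes |

*Proof.* Take $\delta=1/4$. Every ticket is a free ticket, so Proposition 1 in Appendix A excludes $k<CnL^2$. For larger $k$, apply Theorem 1 and solve $r=\Theta(\varepsilon)$ for $k$. ∎

For the free rule we obtain more. For all $\varepsilon\le c$, Proposition 1 and Theorem 3 give
$$c\left(\sqrt n/\varepsilon+n\log(1/\varepsilon)\right)\le k^*(n,\varepsilon)\le C\left(\sqrt n/\varepsilon+n\log n\right).$$
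These bounds have the same order whenever $\varepsilon\le n^{-\kappa}$ for a fixed $\kappa>0$.

### 3.2 Do deep tickets exist at these widths?

**Corollary 2.** *Let $\varepsilon\in(0,1)$ and $L'=\log(2n\ell/\delta)$. Stack $\ell$ independent two-layer blocks of width $k$, with ReLUs between blocks. With probability at least $1-\delta$, every network*
$$F(x)=W_\ell\,\sigma(W_{\ell-1}\cdots\sigma(W_1x)),\qquad W_a\in\mathbb R^{n\times n},\quad\|W_a\|\le1,$$
*is approximated within $\varepsilon$ by a stack of tickets in each of the following cases.*

1. *With free gains, on the unit ball, if $k\ge C(\ell\sqrt n/\varepsilon+nL')$.*
2. *With biprop's gains and one pruning percentage for all $2\ell$ layers, on the nonnegative part of the unit ball, if*
$$k\ge C\left(\min\{n^{4/11}(\ell/\varepsilon)^{14/11},\ n^{1/2}(\ell/\varepsilon)^{5/4}\}+nL'^2\right).$$
*If also $k\ge n^8$, this holds on the whole unit ball.*

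*Proof.* Apply Theorem 3 to each block with failure probability $\delta/\ell$. This gives $\|T_a(x)-W_ax\|\le\eta\|x\|$ with $\eta=\varepsilon/(2\ell)$. Every block after the first receives nonnegative inputs. The error $E_a$ after $a$ blocks satisfies $E_a\le E_{a-1}+\eta(1+E_{a-1})$, so $E_\ell\le(1+\eta)^\ell-1\le\varepsilon$. The number of survivors in Theorem 3 depends only on $n$ and $k$. ∎

### 3.3 Can the pruning percentage stay constant?

Suppose that biprop must keep a prescribed fraction $f\ge CL/(nk)$ of each layer. Theorem 2(c) shows that its worst-case error is then at least $cf^2/\sqrt k$. At a constant percentage, its rate is therefore no better than that of the fixed rule.

Reaching error $O(r_{\rm bip})$ requires $f=O\big((r_{\rm bip}\sqrt k)^{1/2}\big)$, and our construction keeps a fraction of exactly this order. For $k\le n^8$ this fraction is $\Theta((n/k)^{1/7})$.

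**Key Takeaways.** For one target layer, biprop's gain formula is polynomially better than the frozen gain and polynomially worse than a free gain. The advantage requires the pruning percentage to approach $100$ as the width grows.

## 4 Discussion and Implications

**Algorithmic.** The gain of biprop minimizes the distance between the surviving real weights and their binarization. Our results show that this objective has a polynomial cost in approximation power, which no improvement to the score updates can remove. One extra trainable scalar per block enlarges the search space enough to remove the constraint on the gain.

**Theoretical.** The dependence on $1/\varepsilon$ in DK's single-layer lemma is optimal, while its dependence on $n$ is not. We do not prove that Corollary 2 is optimal for $\ell>1$, since a deep ticket need not imitate its target layer by layer. We also leave open the exact biprop rate for signed inputs when $k<n^8$.

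**Practical.** Weights on no input–output path still influence a biprop ticket through (1), and our construction uses this. Deleting them preserves the function provided that the gains are not recomputed. Our separation is a worst-case statement at vanishing density, so it does not by itself explain the empirical comparison of biprop and edge-popup in DK.

## A Lower Bounds for Binary-Weight Subnetworks

The appendices use three standard facts.

**(F1)** If a matrix of size at most $n\times n$ has independent, mean-zero entries in $[-1,1]$, its expected norm is at most $C\sqrt n$ (Vershynin, 2018, Theorem 4.4.5).

**(F2)** A binomial variable of mean $\mu$ lies in $[\mu/2,2\mu]$ except with probability $2e^{-\mu/8}$.

**(F3)** Draw $t$ independent points from a law $P$. Suppose that a class of sets induces at most $\Pi$ subsets on any $2t$ points, and put $\Delta=\log(4\Pi/\delta)$. With probability at least $1-\delta$, every set $E$ in the class contains at least
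$$tP(E)-2\sqrt{tP(E)\Delta}\ \ge\ tP(E)/2-2\Delta$$
sample points. This is the relative Vapnik–Chervonenkis inequality (Anthony & Shawe-Taylor, 1993).

We also use that the standard Gaussian density is at most $0.4$ everywhere and at least $0.24$ on $[-1,1]$. When combining a bounded number of events, we replace $\delta$ by a constant fraction of itself without comment.

For biprop, put $K=k/n$, $m=\sqrt n/r_{\rm bip}$ and $\Lambda=nk^{3/2}r_{\rm bip}$. The quantity $m$ will be the row norm of the integer matrix, and $\Lambda$ the mass needed to build it. Explicitly,
$$(m,\Lambda)=\begin{cases}\left(nK^{11/14},\ n^2K^{5/7}\right),&k\le n^8,\\[2pt] \left(n^{1/10}k^{4/5},\ n^{7/5}k^{7/10}\right),&k\ge n^8.\end{cases}\tag{2}$$
In both cases
$$nK^{11/14}\le m\le(nk)^{4/5},\qquad r_{\rm bip}\sqrt k\le K^{-2/7}.\tag{3}$$
In particular, the hypothesis $k\ge CnL^2$ makes $m/(nL)$ larger than any prescribed constant.

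We begin by quantifying the scarcity of small weights.

**Lemma 1.** *Among $t$ independent standard Gaussians, with probability at least $1-\delta$, every subset of size $N\ge2\log_2(2/\delta)$ has total magnitude at least $N^2/(24t)$.*

*Proof.* The probability that at least $a$ magnitudes are at most $a/(6t)$ is at most $(et/a)^a(a/(6t))^a\le2^{-a}$. Exclude these events for all $a\ge\log_2(2/\delta)$. Taking $a=\lceil N/2\rceil$ shows that at least $N/2$ members of the subset have magnitude above $N/(12t)$. ∎

The next lemma is the main step. For any masks, write $Z=U\sigma(V)$. This is an integer matrix, and $T(e_b)=\gamma Ze_b$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. For every $y>0$ there is a deterministic $n\times n$ matrix $S$ such that:*

- *its last column is zero, its other entries are $\pm1$, and at least half of those are $+1$;*
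- *$\|S\|\le C_0\sqrt n$;*
- *with probability at least $1-\delta$, all masks satisfy*
$$\langle S,Z\rangle\le\frac{C}{\delta}\,k(y^2+y^3)+\frac ny\,(A_1+A_2).\tag{4}$$

*Proof.* For a neuron $j$ and sets $I\subseteq[n]$, $J\subseteq[n-1]$, define
$$X^j_{I,J}=\sum_{i\in I,\,b\in J}\operatorname{sign}(h_{ij})S_{ib}-\frac ny\Big(\sum_{i\in I}|h_{ij}|+\sum_{b\in J}|g_{jb}|\Big),\qquad \Phi_j=\max_{I,J}X^j_{I,J}\ge0.$$
Given masks, let $I$ index the surviving outgoing weights of neuron $j$. Let $J$ index its surviving positive incoming weights with $b<n$. Summing over $j$ gives
$$\langle S,Z\rangle\le\sum_{j}\Phi_j+\frac ny(A_1+A_2).\tag{5}$$

First choose the signs of $S$ uniformly and independently of the network. If $I$ or $J$ is empty, then $X^j_{I,J}\le0$. Otherwise let $u=|I|+|J|\ge2$ and $\beta=u^{-1/2}$. Given the network, the first sum in $X^j_{I,J}$ consists of at most $u^2/4$ independent signs. Also $\mathbb Ee^{-t|g|}\le1/t$ for a standard Gaussian $g$ and $t>0$. Hence
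$$\mathbb E\exp(\beta X^j_{I,J})\le e^{u/8}\left(y\sqrt u/n\right)^u.$$
There are at most $\binom{2n}{u}\le(2en/u)^u$ pairs $(I,J)$ of total size $u$. For $R\ge0$, use $(X-R)_+\le\beta^{-1}e^{\beta(X-R)}$ and $2e^{9/8}<7$ to obtain
$$\mathbb E\Phi_j\le R+\sum_{u\ge2}\sqrt u\;e^{-R/\sqrt u}\left(\frac{7y}{\sqrt u}\right)^u.\tag{6}$$

If $y\le1$, take $R=0$. Then (6) is at most $y^2\sum_u\sqrt u\,(7/\sqrt u)^u=Cy^2$.

If $y>1$, take $R=(14y)^3$. We claim that $e^{-R/\sqrt u}(14y/\sqrt u)^u\le1$. This is immediate when $\sqrt u\ge14y$. Otherwise,
$$(14y/\sqrt u)^u\le e^{14y\sqrt u}\le e^{(14y)^2}\le e^{R/\sqrt u}.$$
So (6) is at most $R+\sum_u\sqrt u\,2^{-u}\le Cy^3$.

By (F1) and Markov's inequality, some $S$ satisfies both $\|S\|\le C_0\sqrt n$ and $\mathbb E[\Phi_j\mid S]\le C(y^2+y^3)$. This conditional expectation is the same for all $j$. Since $H$ has a symmetric law, both properties survive replacing $S$ by $-S$. We may therefore assume that at least half of the signs are positive. Fix this $S$ and apply Markov's inequality to $\sum_j\Phi_j$ in (5). ∎

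We now define the hard target.

**Lemma 3.** *Let $S$ be as in Lemma 2, let $0<\varepsilon\le1/(16C_0\sqrt n)$, and put*
$$W=\frac{S}{2C_0\sqrt n}+\frac{2\varepsilon}{\sqrt n}\,\mathbf 1e_n^\top.$$
*Then $\|W\|\le1$ and $|W_{ib}|\le1/\sqrt n$. If a ticket satisfies $\|\sigma(T(e_b))-\sigma(We_b)\|\le\varepsilon$ for every $b$, then*
$$\gamma\le\frac{3\varepsilon}{\sqrt n},\qquad\langle S,Z\rangle\ge\frac{cn^2}{\varepsilon},\qquad k\ge\frac{c\sqrt n}{\varepsilon}.\tag{7}$$

*Proof.* We have $\|W\|\le1/2+2\varepsilon\le1$, and the entry bound is clear.

In the last column, some coordinate $i$ has error at most $\varepsilon/\sqrt n$. Then $\gamma Z_{in}\in[\varepsilon/\sqrt n,3\varepsilon/\sqrt n]$. Since $Z_{in}$ is a positive integer, the first inequality follows.

Put $w=1/(2C_0\sqrt n)\ge8\varepsilon$. Where $S_{ib}=1$ we have $\gamma Z_{ib}\ge w-\varepsilon$. Where $S_{ib}=-1$ we have $\gamma Z_{ib}\le\varepsilon$. Thus
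$$\gamma\langle S,Z\rangle\ge n(n-1)(w/2-\varepsilon)\ge cn^{3/2},$$
which gives the second inequality.

Finally, $Z$ is a sum of $k$ matrices $uv^\top$ with $\|u\|,\|v\|\le\sqrt n$. Hence $\langle S,Z\rangle\le C_0kn^{3/2}$, which gives the third. ∎

**Theorem 2.** *Let $k\ge CnL^2$. In each case below there is a deterministic $W$, with $\|W\|\le1$ and $|W_{ib}|\le1/\sqrt n$, such that every admissible ticket satisfies*
$$\max_b\|T(e_b)-We_b\|\ \ge\ \max_b\|\sigma(T(e_b))-\sigma(We_b)\|\ >\ \varepsilon.$$

*(a) For the free and fixed rules, this holds for all weights, with $\varepsilon=cr_{\rm free}$ and $\varepsilon=cr_{\rm fix}$ respectively.*

*(b) For biprop, it holds with probability at least $1-\delta$, with $\varepsilon=c\,\delta\,r_{\rm bip}$.*

*(c) For biprop with a prescribed number $N=fnk\ge CL$ of survivors, it holds with probability at least $1-\delta$, with $\varepsilon=cf^2/\sqrt k$.*

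*Proof.* The first inequality holds because $\sigma$ is $1$-Lipschitz. Each stated $\varepsilon$ is small enough for Lemma 3. Take the target of that lemma and suppose that some ticket has error at most $\varepsilon$ after the ReLU, so that (7) holds. In (a) and (c) we use $y=1$.

(a) For the free rule, the last inequality in (7) is violated. For the fixed rule, the first is violated.

(c) Lemma 1 gives $A_1/N,\ A_2/N\ge f/24$. By (1), $\gamma\ge f^2/(288\sqrt{nk})$, which contradicts (7).

(b) Write $\varepsilon=\eta r_{\rm bip}$, where $\eta$ is a sufficiently small constant times $\delta$. Put
$$\xi=n^{3/2}m/k,\qquad y=\min\{\xi^{1/2},\xi^{1/3}\}.$$
Then $k(y^2+y^3)\le2n^{3/2}m$. By (2), $y=\sqrt nK^{-1/14}$ when $k\le n^8$, and $y=n^{4/5}k^{-1/10}$ when $k\ge n^8$. In both cases $y\sqrt n\,m=\Lambda$.

Work on the event of Lemma 2 and the events of Lemma 1 for both layers. By (7), $\langle S,Z\rangle\ge cn^{3/2}m/\eta$. Our choice of $\eta$ makes the first term of (4) at most half of this bound. Consequently,
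$$\max\{A_1,A_2\}\ge c\,y\sqrt n\,m/\eta=c\Lambda/\eta.$$

Each surviving outgoing weight contributes at most $n$ to $\|Z\|_1$. So $nN\ge\langle S,Z\rangle$, and $N\ge c\sqrt n\,m/\eta\ge CL$. Lemma 1 therefore applies and gives $\min\{A_1,A_2\}\ge N^2/(24nk)$. Substituting both estimates into (1),
$$\gamma\ge\frac{c\Lambda}{\eta(nk)^{3/2}}=\frac{c\,r_{\rm bip}}{\eta\sqrt n}.$$
But (7) gives $\gamma\le3\eta r_{\rm bip}/\sqrt n$. These bounds are incompatible for small $\eta$. ∎

For narrower networks we adapt the counting argument of Pensia et al. (2020) to allow a real gain.

**Proposition 1.** *Let $\varepsilon\le c$ and fix any weights. If every $W$ with $\|W\|\le1$ has a free ticket with $\max_b\|T(e_b)-We_b\|\le\varepsilon$, then $k\ge c\left(\sqrt n/\varepsilon+n\log(1/\varepsilon)\right)$.*

*Proof.* Draw the entries of $W$ independently and uniformly from $[-c/\sqrt n,c/\sqrt n]$. By (F1), $\|W\|\le1$ with probability at least $1/2$. Each such $W$ has Frobenius norm at most $\sqrt n$ and lies within Frobenius distance $\varepsilon\sqrt n$ of one of at most $4^{nk}$ lines $\mathbb RZ$.

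For each line, these matrices are covered by $3/\varepsilon$ Frobenius balls of radius $2\varepsilon\sqrt n$. Such a ball has volume at most $(C\varepsilon/\sqrt n)^{n^2}$, and hence probability at most $(C\varepsilon)^{n^2}$. Thus $4^{nk}(3/\varepsilon)(C\varepsilon)^{n^2}\ge1/2$, which gives $k\ge cn\log(1/\varepsilon)$.

If $\varepsilon>1/(16C_0\sqrt n)$, this also gives $k\ge c\sqrt n/\varepsilon$. Otherwise that bound follows from Lemma 3. ∎

## B Existence of Subnetworks Attaining the Bounds

We say that masks *realize* a matrix $Z$ on a set if $U\sigma(Vx)=Zx$ throughout that set. Realizations on disjoint groups of neurons add. Our first lemma approximates one row at a small cost in mass.

**Lemma 4.** *Let $p\in(0,1/2]$ and $\lambda\in(0,1]$. Let $v_1,\dots,v_t\in\{0,1\}^s$ have independent Bernoulli$(p)$ entries. Independently, let $h_1,\dots,h_t$ be i.i.d., symmetric and nonzero, with $\Pr(0<h_j\le x)\ge x/20$ for $x\in[0,1]$. Suppose that*
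$$t\lambda p\ge C\left(s\log(2+t/s)+\log(4/\delta)\right).\tag{8}$$
*Then with probability at least $1-\delta$, every $z\in\mathbb R^s$ with $\|z\|\le t\lambda p/5000$ admits $J\subseteq\{j:|h_j|\le\lambda\}$ such that*
$$\Big\|z-\sum_{j\in J}\operatorname{sign}(h_j)v_j\Big\|<s,\qquad\sum_{j\in J}|h_j|\le t\lambda^2p+s+1.$$

*Proof.* Put $w_j=\operatorname{sign}(h_j)v_j$. For a unit vector $\theta$, define
$$Y_j(\theta)=\big(\lambda\min\{\langle w_j,\theta\rangle,1\}-|h_j|\big)_+\in[0,\lambda].$$

*Step 1: the mean.* Condition on $v_j$ and let $\zeta=\lambda\min\{|\langle v_j,\theta\rangle|,1\}$. With probability at least $\zeta/40$, the variable $h_j$ has the sign of $\langle v_j,\theta\rangle$ and magnitude at most $\zeta/2$. So $\mathbb E[Y_j\mid v_j]\ge\zeta^2/80$.

Since $1-\cos x\ge x^2/3$ on $[-1,1]$,
$$\big|\mathbb Ee^{\mathrm i\langle v_j,\theta\rangle}\big|^2=\prod_b\big(1-2p(1-p)(1-\cos\theta_b)\big)\le e^{-p/3}.$$
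Using $\min\{x^2,1\}\ge(1-\cos x)/2$, we obtain $\mathbb E\zeta^2\ge\lambda^2(1-e^{-p/6})/2\ge\lambda^2p/24$. Hence $\mathbb EY_j(\theta)\ge\lambda^2p/1920$.

*Step 2: all directions at once.* For $u\ge0$, the event $Y_j(\theta)>u$ says that $(w_j,|h_j|)\in\mathbb R^{s+1}$ lies in an intersection of two halfspaces. By the Sauer–Shelah lemma, (F3) applies with $\Pi=(2et/(s+2))^{2(s+2)}$. Integrate its conclusion over $u\in[0,\lambda]$ and use (8). With probability at least $1-\delta$, every unit $\theta$ satisfies
$$\sum_jY_j(\theta)\ge\frac{t\lambda^2p}{3840}-2\lambda\Delta\ge B:=\frac{t\lambda^2p}{5000}.$$

*Step 3: a fractional solution.* Let $Q$ be the polytope of $a\in[0,1]^t$ that are supported on $\{j:|h_j|\le\lambda\}$ and satisfy $\sum_ja_j|h_j|\le B$. Given $\theta$, put $J_\theta=\{j:Y_j(\theta)>0\}$ and $\mu=\sum_{j\in J_\theta}|h_j|$. Step 2 gives
$$\lambda\sum_{j\in J_\theta}\langle w_j,\theta\rangle\ge B+\mu.$$
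Therefore $a=\frac B{B+\mu}\mathbf 1_{J_\theta}$ lies in $Q$ and satisfies $\langle\sum_ja_jw_j,\theta\rangle\ge B/\lambda$. By the separation theorem, the compact convex set $\{\sum_ja_jw_j:a\in Q\}$ contains the centered ball of radius $B/\lambda$. In particular it contains $z$.

*Step 4: rounding.* Take a vertex of $\{a\in Q:\sum_ja_jw_j=z\}$. Apart from the bounds on individual coordinates there are $s+1$ constraints, so at most $s+1$ coordinates are fractional. Round these independently to $0$ or $1$, preserving their means. The expected squared error is at most $(s+1)s/4<s^2$. Every outcome increases the mass by at most $s+1$. Some outcome therefore gives the required $J$. ∎

**Paired neurons.** To handle signed inputs, we attach a pair of neurons $(j,j')$ to a set $I$ of inputs as follows. For $b\in I$, put $v_b=1$ if $g_{jb}\in(0,1]$ and $g_{j'b}\in[-1,0)$, and keep these two weights. Otherwise put $v_b=0$. Prune all other incoming weights of the pair. The two neurons then compute $\sigma(\langle v,x_I\rangle)$ and $\sigma(-\langle v,x_I\rangle)$.

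For output $i$, put $\tilde h=h_{ij}$ if $h_{ij}h_{ij'}<0$ and $|h_{ij'}|\le1$. Otherwise put $\tilde h=2\operatorname{sign}(h_{ij})$. Whenever $|\tilde h|\le1$, keeping both outgoing weights adds exactly $\operatorname{sign}(\tilde h)\langle v,x_I\rangle$ to output $i$.

The variable $\tilde h$ is symmetric, and $\Pr(0<\tilde h\le x)\ge0.24\cdot0.34\,x\ge x/20$ on $[0,1]$. The entries of $v$ are Bernoulli with an absolute parameter $p_0\in(0.1,0.2)$. So disjoint pairs satisfy the distributional assumptions of Lemma 4. The incoming mask does not depend on $i$, so all outputs can use the same pairs.

The next lemma removes the residual left by Lemma 4.

**Lemma 5.** *A group of $CnL$ neurons has the following property with probability at least $1-\delta$. Every $Z\in\mathbb Z^{n\times n}$ with row norms at most $n$ is realized on $\mathbb R^n$ with $A_1+A_2\le Cn^2L$.*

*Proof.* Split $[n]$ recursively into two parts whose sizes differ by at most one, until only singletons remain. The resulting tree has $2n-1$ nodes $I$, and $\sum_I|I|\le n(1+\lceil\log_2n\rceil)$. Every parent is at most three times as large as each of its children.

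Attach $\lceil C(|I|+L)\rceil$ new pairs to each node $I$. This uses $O(nL)$ neurons. Apply Lemma 4 to every node and output, with $s=|I|$, $\lambda=1$, $p=p_0$, and failure probability $\delta/(2n^2)$. For large $C$, condition (8) holds and the admissible radius is at least $3|I|$.

Fix a row of $Z$ and process the tree from the root down. We maintain that, on arrival at $I$, the residual restricted to $I$ is an integer vector of norm at most $3|I|$. This holds at the root. The pairs at $I$ change only the coordinates in $I$, and reduce this norm below $|I|$. So the invariant passes to both children. After a leaf is processed, its residual is an integer of magnitude below one, hence zero.

All surviving weights have magnitude at most one, and each neuron has $2n$ weights. This gives the mass bound. ∎

**Lemma 6.** *If $k\ge CnL$, then with probability at least $1-\delta$, every $Z\in\mathbb Z^{n\times n}$ with row norms at most $ck$ is realized on $\mathbb R^n$.*

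*Proof.* Attach $\lfloor k/4\rfloor$ pairs to $[n]$. Apply Lemma 4 to each output with $s=n$, $\lambda=1$, $p=p_0$, and failure probability $\delta/(2n)$. The residual is an integer matrix with row norms below $n$. Realize it on the remaining neurons by Lemma 5. ∎

For biprop we need a realization whose mass matches the lower bound in Appendix A.

**Lemma 7.** *There are absolute constants $c_1,C_1>0$ such that the following holds for $k\ge CnL^2$, with probability at least $1-\delta$. Every $Z\in\mathbb Z^{n\times n}$ with row norms at most $c_1m$ is realized on the nonnegative orthant by the first $\lfloor k/2\rfloor$ neurons, with $A_1+A_2\le C_1\Lambda$. If $k\ge n^8$, it is realized on $\mathbb R^n$.*

*Proof. Case $k<n^8$.* Put $q=K^{-1/7}$ and $\lambda=K^{-1/14}$. By (2),
$$k\lambda q=m,\qquad nkq^2=nk\lambda^2q=\Lambda.$$
On $t=\lfloor k/4\rfloor$ neurons, keep exactly the incoming weights in $(0,q]$. The resulting rows $v_j$ have Bernoulli$(p)$ entries with $q/5\le p\le q/2$. For $x\ge0$, neuron $j$ computes $\langle v_j,x\rangle$.

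The expected number of surviving incoming weights is $ntp\ge cm$. By (F2), at most $nkq$ survive, so their mass is at most $\Lambda$.

Apply Lemma 4 to every output, with $s=n$ and failure probability $\delta/(3n)$. Condition (8) holds because $t\lambda p\ge cm=cnK^{11/14}$ and $K\ge CL^2$. The admissible radius is at least $c_1m$. The total outgoing mass is at most
$$n(t\lambda^2p+n+1)\le\Lambda+2n^2.$$
Remove the integer residual by Lemma 5, using at most $\lfloor k/4\rfloor$ further neurons. Since $\Lambda=n^2K^{5/7}\ge n^2L$, the total mass is $O(\Lambda)$.

*Case $k\ge n^8$.* Put $q=n^{-1/5}k^{-1/10}\le1/n$. By (2),
$$m\le kq,\qquad qn^{3/2}m=\frac{nm^2}{kq}=\Lambda.$$
For $b\in[n]$ and $\tau\in\{\pm1\}$, let the *pool* $(b,\tau)$ consist of the neurons $j\le k/2$ such that $0<\tau g_{jb}\le q$ and $|g_{jb'}|>q$ for all $b'\ne b$. The pools are disjoint. A neuron belongs to a given pool with probability at least $(q/5)(1-1/n)^{n-1}\ge q/(5e)$.

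For an integer $1\le a\le c_1m$, put $u_a=C(a+L)/(kq)$. Choose this $C$ large, and then $c_1\le1$ small. Since $m/L$ is large, $u_a\le1$. For an output $i$ and a sign $\tau'$, count the members of pool $(b,\tau)$ with $0<\tau'h_{ij}\le u_a$. This count is binomial with mean at least $32(a+L)$. By (F2), it is at least $a$ except with probability $2e^{-4(a+L)}$. These failure probabilities sum to less than $\delta$ over all $a,i,b,\tau,\tau'$.

Now take an entry $Z_{ib}\ne0$ and put $a=|Z_{ib}|$. For each $\tau$, select $a$ of the neurons just counted, with $\tau'=\tau\operatorname{sign}(Z_{ib})$. Keep their weights $g_{jb}$ and $h_{ij}$. They contribute
$$Z_{ib}\big(\sigma(x_b)-\sigma(-x_b)\big)=Z_{ib}x_b$$
to output $i$. Prune all weights that are never selected. Since the pools are disjoint, each neuron keeps at most one incoming weight, so the selections are compatible.

Each row of $Z$ has $\ell_1$ norm at most $\sqrt n\,m$, and $L\sqrt n\le m$. Therefore
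$$A_1\le2qn^{3/2}m=2\Lambda,\qquad A_2\le\frac{C}{kq}\sum_{i,b}|Z_{ib}|\left(|Z_{ib}|+L\right)\le\frac{Cnm^2}{kq}=C\Lambda.\qquad∎$$

It remains to round the target and set the gain.

**Theorem 3.** *Let $k\ge CnL$ for the free and fixed rules, and $k\ge CnL^2$ for biprop. Let $r$ be the rate of the rule. With probability at least $1-\delta$, every $W\in\mathbb R^{n\times n}$ with $\|W\|\le1$ has an admissible ticket such that*
$$\|T(x)-Wx\|\le Cr\|x\|\quad\text{for all }x\ge0.$$
*The bound holds for all $x\in\mathbb R^n$ under the free and fixed rules, and under biprop if $k\ge n^8$. For biprop, the number $N$ of survivors depends only on $n$ and $k$.*

*Proof.* Given $\gamma_0>0$, round the entries of $W/\gamma_0$ independently to adjacent integers, preserving their means. By (F1), some outcome $Z$ satisfies
$$\|\gamma_0Z-W\|\le C\gamma_0\sqrt n,\qquad\text{with row norms of $Z$ at most }1/\gamma_0+\sqrt n.\tag{9}$$

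*Free and fixed rules.* Lemma 6 realizes $Z$ whenever $\gamma_0\ge C'/k$, for a suitable absolute $C'$. For the free rule take $\gamma=\gamma_0=C'/k$. For the fixed rule take $\gamma=\gamma_0=2/\sqrt{nk}$, which is at least $C'/k$. In both cases (9) gives the claim.

*Biprop.* Let $D$ be a large absolute constant, chosen before the constant in $k\ge CnL^2$. Put
$$d=D\left(r\sqrt k\right)^{1/2},\qquad N=\left\lfloor\frac{dnk}{50}\right\rfloor,\qquad\gamma_0=\frac{2d^2}{\sqrt{nk}}=\frac{2D^2}{m}.$$
By (3), we have $3d\le1$ and $dnk=D(nk)^{5/4}/\sqrt m\ge Dm$.

The row norms in (9) are at most $m/(2D^2)+\sqrt n\le c_1m$. Realize $Z$ by Lemma 7, and call the surviving weights the *core*. In each layer the core has mass at most
$$C_1\Lambda=C_1d^2nk/D^2\le dN/2.$$
By Lemma 1, applied to each whole layer, the number of core weights in that layer is at most
$$CL+\sqrt{24nk\,C_1\Lambda}\le Cdnk/D\le N/2.$$

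Reserve two further groups of $\lfloor k/4\rfloor$ neurons. In the first we keep only incoming weights, and in the second only outgoing weights. Neither group changes $U\sigma(Vx)$.

Call an entry of $G$ or $H$ *light* if its magnitude is at most $d/2$, and *heavy* if its magnitude lies in $[2d,3d]$. Each type has probability at least $d/5$, and each reserve offers at least $nk/5$ weights. By (F2), each reserve contains at least $N$ weights of each type. This event, like those of Lemmas 1 and 7, does not depend on $W$.

Complete each layer to exactly $N$ survivors using its reserve. If all added weights are light, the layer has mass at most $dN$. If all are heavy, it has mass at least $(N/2)\cdot2d=dN$. Exchanging one light weight for a heavy one changes the mass by at most $3d$. Some completion therefore satisfies
$$|A_1-dN|\le3d,\qquad|A_2-dN|\le3d.$$

By (1), its gain is $\gamma=(1+\rho)\gamma_0$ with $|\rho|\le7/N\le C/m$. Using (9),
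$$\|\gamma Z-W\|\le(1+|\rho|)\,\|\gamma_0Z-W\|+|\rho|\le C\sqrt n/m=Cr.$$
Since $T(x)=\gamma Zx$ on the set given by Lemma 7, the proof is complete. ∎

## C Related Work

### C.1 Pruning

Ramanujan et al. (2020) found accurate subnetworks of untrained networks with edge-popup. Malach et al. (2020) proved that such subnetworks exist at polynomial width. We take from their work, as DK did, the use of $\sigma(a)-\sigma(-a)=a$ to pass a linear map through a ReLU layer. Pensia et al. (2020) obtained logarithmic overparameterization for continuous weights, together with a counting lower bound. We borrow their reuse of hidden neurons across outputs, and their counting argument in Proposition 1. That argument gives only logarithmic dependence on $1/\varepsilon$.

### C.2 Binarization

**Gain Terms.** The mean-magnitude gain comes from XNOR-Net (Rastegari et al., 2016), and DK adapted it to masked layers. Sreenivasan et al. (2022) observed that integrality prevents unscaled binary networks from approximating arbitrary targets. The first inequality of (7) is a quantitative form of that observation.

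**Existence Theorems.** DK represent each weight by parallel paths. The second case of Lemma 7 refines this construction by selecting paths of small mass. Sreenivasan et al. achieve polylogarithmic width overhead with depth $\Theta(\ell\log(n\ell/\varepsilon))$. Kumar & Natale (2025; 2026) treat quantized weights. Their 2026 approximation theorem has depth $2\ell$ and a precision that grows with the desired accuracy. Both lines of work use resources outside the two-layer, one-bit model of Theorem 2.

### C.3 Other Related Directions

Lemmas 4–6 are subset-sum statements for random vectors. Becchetti et al. (2022) study the multidimensional random subset-sum problem, and Borst et al. (2022) prove related discrepancy results by Fourier analysis. Passing to a solution with few fractional coordinates before rounding is a classical device in discrepancy theory (Beck & Fiala, 1981). Our setting additionally requires control of the total magnitude of the selected weights, because this quantity determines the gain.
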